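# Sound Statistical Model Checking for Expected Reachability Rewards with a Non-Probabilistic Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expected reachability reward can be dominated by runs that no simulation sees. The known a priori remedy uses a horizon exponential in the number of states. We replace it by a test: sample sequences of random choices, and ask a SAT solver or safety checker whether some state avoids the goal when they are replayed. For Markov chain models with bounded state rewards, this gives sound intervals of any requested width. Suppose that states have $n$ bits and that the expected time to the goal is at most $\tau$ throughout an invariant. At fixed confidence, an exact solver then unrolls $O(\tau(n+\log\tau))$ steps in expectation, and our bound on the number of runs does not depend on $n$.

We also determine how large the queries must be when the step function is a black box. For $N$ states, $\ln N\ll\tau=N^{o(1)}$ and $0\le\alpha\le1$, soundness takes $N^{1-\alpha+o(1)}$ queries of about $\alpha\tau\ln N$ steps each. For models given as circuits, polynomial time without a solver is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

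## 1 Introduction

Statistical model checking (SMC) [23] analyses a probabilistic model by simulating it. It never builds the state space, so it applies to models far too large for numerical methods. Its output is an interval. The method is *sound* if this interval misses the true value with at most the probability $\delta$ chosen by the user.

Sound and efficient intervals are available for probabilities and other bounded quantities [6, 15]. The expected reward accumulated until reaching a goal is harder, because very long runs of tiny probability can dominate it. Budde, Hartmanns, Meggendorfer, Weininger and Wienhöft [6] showed that sound intervals exist nonetheless, since runs beyond some horizon can be ignored. Their horizon depends on the number of states $|S|$ and the least transition probability $p_{\min}$. It grows at least like $p_{\min}^{-|S|}$, which is doubly exponential in the number of state bits. Their tool therefore reports only lower bounds, as it still does in [7]. They leave open how to obtain a usable horizon from the description of a model.

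**Our contribution** is a general reduction of this problem to non-probabilistic verification, together with lower bounds showing that such a reduction is needed. Let $Z$ be an invariant, such as the set of all states or of all reachable states. Let $\tau$ be the largest expected number of steps from a state of $Z$ to the goal.

- **A sound procedure (Sec. 3).** Given a bound on the state rewards, it needs neither $p_{\min}$ nor $\tau$, and remains sound with an incomplete solver. With an exact solver, $n$ state bits and $\tau<\infty$, it certifies an upper bound of order $\tau$ on the time to the goal. This takes $O(\log 2\tau)$ calls that unroll $O(\tau(n+\log(\tau/\delta)))$ steps in total, all in expectation (Theorem 2). Polynomial bounds also hold for real-valued models with arithmetic step functions and $\tau<\infty$ (Theorem 3).
- **A sharp threshold (Sec. 4.1).** Let the step function on $N$ states be a black box, with $\ln N\ll\tau=N^{o(1)}$. If each query contains about $\alpha\tau\ln N$ copies of it, where $0\le\alpha\le1$, then $N^{1-\alpha+o(1)}$ queries are necessary and sufficient (Theorem 4). Simulation alone is the case $\alpha=0$.
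- **The complexity of soundness (Sec. 4.2).** For circuit models, consider sound SMC in expected time polynomial in the description and $\tau$. With $Z$ all states, it is possible iff $\mathsf{NP}\subseteq\mathsf{BPP}$. With $Z$ the reachable states, it is possible iff $\mathsf{PSPACE}=\mathsf{BPP}$ (Theorem 5). In the first case, among gate sets with constants, exactly the monotone and the affine ones avoid the hardness (Corollary 1).

**Our focus** is on fully probabilistic models and absolute errors. The results are theoretical. We bound the number and size of the solver calls, whose running time can be exponential, and we report no experiments.

**Related work.** Daca et al. [8] handle unbounded reachability, LTL and mean payoff given only $p_{\min}$, by exploring whole bottom components. Akshay, Bansal and Mahla [2] learn hitting-time certificates, with a sample bound polynomial in $|S|$ and exponential in the distance to the goal.

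The closest precursor of our query is the *terminating pattern* of Esparza, Gaiser and Kiefer [11]. They search for a word of coin outcomes that forces termination and conclude almost-sure termination. An arbitrary such word of $t$ fair coins only bounds the expected time by $t2^t$. We use the fact that *random* words with this property support the bound $2t$.

The other ingredients also have a history. Propp and Wilson [19] run all states on common randomness. Monniaux [16] bounds probabilities by sampling the random inputs of a program and analysing the other inputs statically, and SReach [22] combines sampling with a solver for bounded reachability. Our union bound is that of Adleman [1] and Babai [3], and Ng and Jordan [17] use its VC version in policy search.

On the negative side, Bhatnagar, Bogdanov and Mossel [4] prove coNP- and PSPACE-hardness of diagnosing mixing times, and Theorem 5 uses similar reductions. Diehl [10] shows that the overhead of Babai's quantifier swap is necessary for black-box simulations. Theorem 4 is in that spirit, but allows many adaptive queries and determines the exact exponent.

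## 2 Background

**Models.** A simulator computes each successor from the current state and fresh random input. We make this input explicit.

**Definition 1.** A *model* consists of states $S$, an initial state $s_I$, goal states $G\not\ni s_I$, rewards $R\colon S\to[0,r]$, a set $A$ of *letters* with a distribution $\nu$, and a *step function* $f\colon S\times A\to S$. A run moves from $s$ to $f(s,a)$, with a fresh $a\sim\nu$ in every step. An *invariant* is a set $Z\ni s_I$ with $f(s,a)\in Z$ for all $s\in Z\setminus G$ and $a\in A$.

All objects are assumed measurable, and $r$ is known. Every finite discrete-time Markov chain has this form.

A *tape* of length $t$ is a sequence of $t$ independent letters. A state $s$ *survives* a tape if none of the $t+1$ states visited by replaying it from $s$ is in $G$.

**Properties.** Let $H_s$ be the number of steps from $s$ to $G$, and $H=H_{s_I}$. Thus $s$ survives a tape of length $t$ with probability $\mathbb P(H_s>t)$. The reward of a run $s_0s_1\ldots$ from $s_I$ is
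$$X=\sum_{i=0}^{H}R(s_i)\le r(H+1).$$
We want $E_{\diamond G}=\mathbb E(X)$, taken to be $\infty$ if $\mathbb P(H=\infty)>0$. We write $\sigma^2$ for the variance of $X$ and
$$\tau=\tau(Z)=\sup_{s\in Z}\mathbb E(H_s)\ \ge 1 .$$
If $Z$ is the reachable set of a finite chain, then $\tau<\infty$ iff $G$ is reached almost surely, which is the standing assumption of [6]. The next lemma is standard.

**Lemma 1.** *Let $Z$ be an invariant.*

1. *If $t\ge1$ is an integer and $\mathbb P(H_s>t)\le\frac12$ for all $s\in Z$, then $\tau\le2t$.*
2. *If $\tau<\infty$, then $\mathbb E(H_s-x)_+\le\tau e^{-x/\tau}$ and $\mathbb P(H_s>x)\le e^{1-x/\tau}$ for all $s\in Z$ and $x\ge0$.*

*Proof.* (1) The Markov property gives $\mathbb P(H_s>jt)\le2^{-j}$, so $\mathbb E(H_s)\le t\sum_{j\ge0}2^{-j}$.

(2) Let $g(x)=\mathbb E(H_s-x)_+=\int_x^\infty\mathbb P(H_s>y)\,dy$. The Markov property at time $\lfloor x\rfloor$ gives $g(x)\le\tau\,\mathbb P(H_s>x)$. So $g'\le-g/\tau$ almost everywhere, and $g(0)\le\tau$ yields the first bound. For $x\ge\tau$, Markov's inequality gives $\mathbb P(H_s>x)\le g(x-\tau)/\tau$, which yields the second. For $x<\tau$ the second bound is trivial. ∎

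**Statistical model checking.** A procedure receives $0<\varepsilon\le r$ and $0<\delta\le\frac12$. If it stops, it returns an interval of width at most $2\varepsilon$. It is *sound* if, on every model, the probability of returning an interval without $E_{\diamond G}$ is at most $\delta$. We treat termination separately.

**Solvers.** A solver answers whether a state with a given property exists. It is *conservative* if the answer "no" is always correct, and *exact* if it always gives the correct answer. A static analyser that may report "unknown" is conservative.

## 3 Sound SMC with a Solver

### 3.1 Bounding the Time to the Goal

**Definition 2.** Draw $m$ independent tapes of length $t$. The *strict test* asks whether some state in $Z$ survives at least one of them. The *quota test* asks whether some state in $Z$ survives more than $m/4$ of them. A test *passes* if the solver answers "no".

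Once the tapes are drawn, neither question involves probabilities. If states have $n$ bits and $Z$ is given by a formula, each is a SAT instance with $mt$ copies of $f$. Its only free input is the start state.

If $Z$ is the reachable set, each is a safety question. The checked system chooses letters nondeterministically from $s_I$ and, at some point before the goal, saves its state. It then replays the tapes from the saved state and counts survivals. This takes $2n+O(\log mt)$ state bits.

**Theorem 1.** *Let $Z$ be an invariant of a model.*

1. *If $\tau>2t$ and the solver is conservative, then the strict test passes with probability at most $2^{-m}$, and the quota test with probability at most $e^{-m/8}$. This includes $\tau=\infty$.*
2. *Let $Z$ and $\tau$ be finite and the solver exact. The strict test fails with probability at most $m|Z|e^{1-t/\tau}$. If $t\ge4\tau$, the quota test fails with probability at most $|Z|e^{-m/13}$.*

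*Proof.* (1) By Lemma 1(1), some $s\in Z$ has $\mathbb P(H_s>t)>\frac12$. Fix it before drawing the tapes. The number of tapes it survives is binomial with success probability above $\frac12$. This number is $0$ with probability at most $2^{-m}$. By Hoeffding's inequality, it is at most $m/4$ with probability at most $e^{-m/8}$.

(2) The first claim is Lemma 1(2) with a union bound over states and tapes. If $t\ge4\tau$, each state survives each tape with probability at most $e^{-3}<\frac1{20}$. It therefore exceeds the quota with probability at most $e^{-2m/25}\le e^{-m/13}$. Sum over $Z$. ∎

The size of $Z$ plays no role in part (1). It only affects how long or how many the tapes must be for the test to pass.

*Example 1.* Take any model with 100 state bits and $\tau\le500$. With an exact solver, the strict test on five tapes of length $38\,000$ passes with probability above $0.95$. It then certifies $\tau\le76\,000$ at error level $1/32$. The a priori horizon of [6] for $2^{100}$ states exceeds $2^{2^{100}}$, even when $p_{\min}=\frac12$.

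### 3.2 From Time Bounds to Intervals

A bound on $\tau$ limits the contribution of long runs, which is the purpose of the *bounding sets* of [6]. What remains is to estimate a bounded mean. We do so in two stages, in the style of [9]. The procedure **Tape-SMC** takes the number $n$ of state bits as a parameter.

1. For $j=1,2,\dots$ put $\beta_j=\delta e^{-j}/2$ and run the quota test on fresh tapes with $t=2^j$ and $m=\lceil13(n+\ln(1/\beta_j))\rceil$. Keep the first $t$ that passes.
2. Put $c=\lceil2t\ln(2rt/\varepsilon)\rceil$, $b=r(c+1)$, $Y=\min(X,b)$ and $\Lambda=\ln(8/\delta)$. Draw $\lceil b\Lambda/\varepsilon\rceil+1$ samples of $Y$. Let $V$ be their unbiased sample variance, and put $v=2V+4b\varepsilon$.
3. Draw $\lceil9v\Lambda/\varepsilon^2\rceil$ fresh samples of $Y$, with mean $\hat Y$. Return $[\hat Y-\varepsilon/2,\ \hat Y+3\varepsilon/2]$.

**Theorem 2.** *Tape-SMC is sound for every invariant $Z$, every $n\ge0$ and every conservative solver. Suppose further that $|Z|\le2^n$, $\tau<\infty$ and the solver is exact. Then it terminates almost surely, and in expectation:*

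- *the certified bound $2t$ is $O(\tau)$;*
- *there are $O(\log2\tau)$ solver calls, containing $O(\tau(n+\log(\tau/\delta)))$ copies of $f$ in total;*
- *the number of simulation runs is*
$$O\!\left(\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{r\tau}{\varepsilon}\log\frac{2r\tau}{\varepsilon}\Big)\log\frac1\delta\right).$$

*Proof (sketch, full proof in App. A.1).* Theorem 1 shows that Step 1 probably ends with $\tau\le2t=O(\tau)$. By Lemma 1, capping $X$ at $b$ then lowers its mean by at most $\varepsilon$. Step 2 bounds the variance of $Y$, and Step 3 applies Bernstein's inequality. ∎

The solver calls do not depend on $\varepsilon$ or on the rewards. For $\sigma>0$ and $\varepsilon\to0$, the number of runs is within a constant factor of what the unsound normal interval uses.

*Remark 1.* Step 1 may instead use the strict test with $m=\lceil\log_2(1/\beta_j)\rceil$. By Theorem 1, the soundness error of round $j$ is still at most $\beta_j$. The round also fails with probability at most $\beta_j$ once $t\ge\tau(n+1+\ln(m/\beta_j))$, which holds from some $t=O(\tau(n+\log(\tau/\delta)))$ onwards. The proof of Theorem 2 thus still gives polynomial bounds.

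### 3.3 Real-Valued States

Stochastic automata have clocks, and hybrid models have continuous variables. For such models, VC dimension replaces the number of state bits.

**Theorem 3.** *Let $S\subseteq\mathbb R^d$, and let the letters be real vectors with an arbitrary distribution. Suppose that $f$ and membership in $G$ are computed by at most $\kappa$ arithmetic operations and comparisons. In Step 1, use $m=\lceil C(d\kappa t+\ln(1/\beta_j))\rceil$ for a suitable absolute constant $C$.*

*Tape-SMC is then sound with any conservative solver. If $\tau<\infty$ and the solver is exact, all conclusions of Theorem 2 hold, with $O(\tau(d\kappa\tau+\log(1/\delta)))$ copies of $f$.*

*Proof.* Theorem 1(1) does not need $Z$ to be finite, so soundness only requires $C\ge8$.

For each $s$, consider the set of tapes of length $t$ that $s$ survives. This family has $d$ real parameters, and membership is decided by $O(\kappa t)$ arithmetic operations and comparisons. By Goldberg and Jerrum [12], the VC dimension of such a family is at most a constant times the product of these two numbers, here $O(d\kappa t)$.

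For a family of VC dimension $D$, a sample of size $O(D+\ln(1/\beta))$ puts all empirical frequencies within $\frac15$ of their probabilities, except with probability $\beta$ [21]. For $t\ge4\tau$, all states in $Z$ have survival probability below $\frac1{20}$. So for large enough $C$, round $j$ then fails with probability at most $\beta_j$. This is the only use of $|Z|\le2^n$ in App. A.1. ∎

The theorem assumes exact arithmetic on the sampled letters. If $Z$ is semialgebraic, the queries lie in the existential theory of the reals. No continuity or discretisation is needed. For infinite $Z$, however, $\tau<\infty$ is stronger than almost-sure reachability.

### 3.4 Discussion

The quantity $\tau$ can be large because of states that are very unlikely to be visited. If some crude bound $B$ on it is known, pairwise independence, as in approximate counting [20], lets the query depend only on $\log B$. No invariant is needed.

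**Proposition 1.** *Let letters be uniform bit strings of fixed length, and let $\mathbb E(H_s)\le B$ for all reachable $s$. Put $k=\lceil\log_2(rB/(\varepsilon\delta))\rceil$ and $\rho=\mathbb P(H>t)$. Draw tapes $u_0,\dots,u_k$ of length $t$. Ask an exact solver whether $s_I$ survives $u_0\oplus\bigoplus_{i\in I}u_i$ for some $I\subseteq\{1,\dots,k\}$.*

*The answer is "no" with probability at least $1-2^k\rho$. If capping $X$ at $r(t+1)$ lowers its mean by more than $\varepsilon$, the answer is "no" with probability at most $\delta$.*

*Proof.* The $2^k$ tapes are uniform and pairwise independent. A union bound gives the first claim. The cap lowers the mean by at most $r\,\mathbb E(H-t)_+\le rB\rho$. If this exceeds $\varepsilon$, then $2^k\rho>1/\delta$. Chebyshev's inequality bounds the probability of no survival by $1/(2^k\rho)$. ∎

For example, if every reachable state is within distance $D$ of the goal, then $B=D\,p_{\min}^{-D}$ is valid [2], and $k$ grows only linearly in $D$.

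**Our recommendation** for tools is to attempt the quota test with any available conservative solver, and to report the lower bounds of [6] if it does not pass in time. The error budget should be split between the two.

## 4 The Cost of Soundness

### 4.1 Black-Box Step Functions

The strict test replays about $\tau\ln|S|$ steps per tape. We now ask whether many shallower queries, chosen adaptively and in any way, could do as well.

Let $S$ have $N$ elements, let the letters be fair bits, and let $R\equiv1$. Everything is known except the table of $f$. It is promised that the single goal state is reached almost surely from every state. In particular, the procedure knows $|S|$ and that $p_{\min}\ge\frac12$.

**Definition 3.** A *query of width $w$* is an arbitrarily long list of conjunctions, each of at most $w$ statements "$f(s,a)=s'$". The answer is the first true conjunction, or "none".

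Every existential formula with $w$ occurrences of $f$ is decided by one such query. A simulation step from any state is a query of width $1$. Computation between queries is free.

Fix $\varepsilon=1$ and $\delta=\frac1{10}$. Consider procedures that are sound on all promised tables and terminate almost surely on those with $\tau(S)\le\tau$. Let $Q(N,\tau,w)$ be the best achievable worst-case expected number of width-$w$ queries on the latter tables. The procedure may know $\tau$.

**Theorem 4.** *Let $\tau=\tau(N)$ satisfy $\tau/\ln N\to\infty$ and $\tau=N^{o(1)}$. Fix $\alpha\in[0,1]$ and put $w=1+\lfloor\alpha\tau\ln N\rfloor$. Then*
$$Q(N,\tau,w)=N^{1-\alpha+o(1)}.$$

So, up to lower-order factors, every $\tau$ steps of unrolling divide the number of queries by $e$, and no procedure does better. The depth $\tau\ln N$ of the strict test is optimal, including its leading constant.

The lower bound rests on the following lemma. A *transcript* is the sequence of answers that an algorithm receives.

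**Lemma 2.** *Let $x$ consist of $K$ blocks of independent bits, each equal to $1$ with probability $\theta<1$. Let $y$ be $x$ with a uniformly chosen block set to zero. Consider a deterministic algorithm making at most $q$ adaptive queries. Each query lists conditions that read at most $w$ bits each, and is answered by the first true condition or "none". Then the transcripts on $x$ and $y$ differ with probability at most*
$$\frac{3qw}{K(1-\theta)^w}.$$

*Proof.* Let $i$ be the chosen block and let $\Pi(x)$ be the transcript on $x$. Let $W(x)$ be the set of blocks read by the conditions that are *returned* on $x$. Then $|W(x)|\le qw$, so $\mathbb P(i\in W(x))\le qw/K$.

Obtain $x'$ from $x$ by resampling block $i$, and suppose that $\Pi(x)\ne\Pi(x')$. At the first differing answer, the query is the same. The answer that comes earlier in its list, counting "none" as last, is a condition true on exactly one of $x$ and $x'$. It therefore reads block $i$, and so $i\in W(x)\cup W(x')$. Since $(x',i)$ and $(x,i)$ have the same distribution,
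$$\mathbb P(\Pi(x)\ne\Pi(x'))\le2qw/K.\tag{1}$$

Let $F$ be the event that $i\notin W(x)$ and $\Pi(y)\ne\Pi(x)$. It is determined by $(x,i)$. Fix such a pair and consider the first query answered differently on $x$ and $y$. If a condition is returned on $x$, it does not read block $i$ and stays true on $y$. Hence the answer on $y$ is a condition $\psi$ that precedes the answer on $x$.

With probability at least $(1-\theta)^w$ over the resampling, all bits of block $i$ that $\psi$ reads are zero in $x'$. Then $\psi$ is true on $x'$. This forces $\Pi(x')\neq\Pi(x)$: either an earlier answer differs, or this query is answered by $\psi$ or a condition before it.

By (1), $(1-\theta)^w\,\mathbb P(F)\le2qw/K$. Adding $\mathbb P(i\in W(x))$ to $\mathbb P(F)$ gives the claim. ∎

*Proof of Theorem 4 (sketch, full proof in App. A.2).* For the upper bound, list the roughly $Ne^{-w/\tau}$ states that survive the first $w$ letters of a tape, and simulate these on the rest.

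For the lower bound, let the run enter one of $K=N^{1-o(1)}$ components. In each, a random fraction $\theta\approx1/\tau$ of the transitions leads to the goal. Removing these exits from one component makes the expected reward huge. By Lemma 2, noticing the removal takes about $Ke^{-w/\tau}$ queries. ∎

### 4.2 Step Functions Given as Circuits

A procedure that reads the code of $f$ is not subject to Theorem 4. We show that it still has to do the solver's work.

A *circuit model* has $S=\{0,1\}^n$, uniform bit strings as letters, $r=1$, and Boolean circuits for $f$, $G$ and $R$. A procedure is *efficient for $Z$* if, whenever $\tau(Z)<\infty$, its expected time is polynomial in the model's size, $\tau(Z)$, $1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 5.** *For circuit models, a sound procedure that is efficient for*

1. *$Z=S$ exists iff $\mathsf{NP}\subseteq\mathsf{BPP}$;*
2. *the set $Z$ of reachable states exists iff $\mathsf{PSPACE}=\mathsf{BPP}$.*

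*Both "only if" directions hold even if soundness is required only on models that reach the goal almost surely and have $p_{\min}\ge\frac12$.*

*Proof.* *If.* The quota test is an NP question in case (1) and a PSPACE question in case (2). Answer it in round $j$ with a BPP algorithm of error at most $\delta e^{-j}/8$. App. A.1 leaves $\delta/8$ of the error budget unused, and its cost analysis only needs failure probabilities at most $e^{-j}$. It also shows that every fixed moment of $t$ is polynomial in $\tau$. So Tape-SMC is sound and efficient.

*Only if.* Use fair coins, $R\equiv1$, $\varepsilon=1$ and $\delta=\frac1{10}$. A *$J$-wait* tosses coins until $J$ consecutive ones appear and then enters the goal. It needs $O(\log J)$ state bits and takes $2^{J+1}-2\ge2^J$ steps in expectation.

For (1), take a formula $\varphi$ on $k$ variables. The model shifts $k$ coins into a register, counting them with a position counter. States with position at least $k$ whose register falsifies $\varphi$ are goals. If the register satisfies $\varphi$, a $(k+2)$-wait follows.

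If $\varphi$ is unsatisfiable, then $\tau(S)\le k$ and $E_{\diamond G}=k+1$. Otherwise $E_{\diamond G}\ge k+5$. Run the procedure for ten times its time bound for $\tau=k$. Report "unsatisfiable" iff it returns an interval containing $k+1$. This is correct with probability at least $0.8$.

For (2), take a deterministic halting machine with $k$-bit configurations. On letter $0$ the model enters the goal. On letter $1$ it advances the machine, moving from a rejecting configuration to the goal and from an accepting one to a $(2^k+3)$-wait.

If the machine rejects, all reachable states have $\mathbb E(H_s)\le2$, and $E_{\diamond G}\le3$. If it accepts, the wait is entered with probability at least $2^{-2^k}$, so $E_{\diamond G}\ge8$. Run the procedure for ten times its time bound for $\tau=2$, and report rejection iff it returns an interval with upper end at most $5$. This decides a PSPACE-complete problem with error at most $0.2$. ∎

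We can also say which restrictions on the operations of a Boolean modelling language remove the need for a solver. Let $\Gamma$ be a finite set of gates containing both constants. A *$\Gamma$-model* lists commands with dyadic probabilities. Each command, and the predicate "not in $G$", is a circuit over $\Gamma$.

**Corollary 1.** *If all gates in $\Gamma$ are monotone, or all are affine over $\mathrm{GF}(2)$, then $\Gamma$-models have a sound procedure that is efficient for $Z=S$. For every other $\Gamma$, they have one iff $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Use strict tests as in Remark 1. In the monotone case, some state survives a tape iff $1^n$ does. In the affine case, survival is a system of linear equations in the start state. Both questions take polynomial time.

Otherwise $\Gamma$ contains the constants, a non-monotone gate and a non-affine gate, so it is functionally complete by Post's criterion [18]. The model built from $\varphi$ above is then a $\Gamma$-model of polynomial size with two commands, and Theorem 5(1) and its proof apply. ∎

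## 5 Conclusion

Sound two-sided intervals for expected reachability rewards can be obtained from ordinary simulation and a few non-probabilistic queries. For finite models, the replayed steps grow with the worst expected time to the goal and with the number of state bits. In the black-box regime of Theorem 4 this depth is optimal, and for circuit models the solver's work cannot be avoided.

Two questions remain. The first is how well existing solvers handle the replay queries on benchmarks. The second is nondeterminism: a solver that also picks a scheduler's actions can see the tape in advance, so the test may fail even when every scheduler reaches the goal quickly.

## A Proofs

### A.1 Theorem 2

**Soundness.** By Theorem 1(1), a round $j$ with $\tau>2t$ passes with probability at most $e^{-m/8}\le\beta_j$. Since $\sum_j\beta_j<\delta/2$, Step 1 ends with $\tau>2t$ with probability below $\delta/2$.

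Suppose it ends with $\tau\le2t$. The map $x\mapsto xe^{-c/x}$ is increasing, so Lemma 1(2) gives
$$0\le\mathbb E(X)-\mathbb E(Y)\le r\,\mathbb E(H-c)_+\le2rt\,e^{-c/(2t)}\le\varepsilon.\tag{2}$$

Maurer and Pontil [13, Thm. 10] show that the sample variance $V$ of $k\ge2$ independent copies of $Y\in[0,b]$ satisfies
$$\sqrt{\operatorname{Var}Y}\le\sqrt V+b\sqrt{2\Lambda/(k-1)},$$
except with probability $e^{-\Lambda}=\delta/8$. In Step 2 the last term is at most $\sqrt{2b\varepsilon}$, which gives $\operatorname{Var}Y\le v$.

In that case, Bernstein's inequality for the $k$ fresh samples of Step 3 yields
$$\mathbb P\big(|\hat Y-\mathbb E(Y)|>\varepsilon/2\big)\le2\exp\Big(-\frac{k\varepsilon^2}{8v+4b\varepsilon/3}\Big)\le2e^{-\Lambda}=\delta/4,$$
where we used $v\ge4b\varepsilon$. Together with (2), a wrong interval is returned with probability at most $\delta/2+\delta/8+\delta/4=7\delta/8$.

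**Cost.** Let $j_0=\lceil\log_24\tau\rceil$, and let $j^*$ be the round that passes. By Theorem 1(2), each round $j\ge j_0$ fails with probability at most $2^ne^{-m/13}\le\beta_j\le e^{-j}$. The rounds are independent, so
$$\mathbb P(j^*\ge j_0+i)\le e^{-i^2/2}\qquad(i\ge0).$$
Hence $2^{j^*-j_0}$ has every fixed moment bounded by a constant, while $2^{j_0}<8\tau$. This gives the bounds on $2t$ and on the number of calls. The calls contain $O(2^{j^*}(n+j^*+\log(1/\delta)))$ copies of $f$, whose expectation is as claimed. It also follows that $\mathbb E(b)=O(r\tau\log(2r\tau/\varepsilon))$.

For every value of $t$, the variable $Y$ is a 1-Lipschitz function of $X$. So $\mathbb E(V\mid t)=\operatorname{Var}(Y\mid t)\le\sigma^2$, which is finite by Lemma 1(2). Given $t$, Steps 2 and 3 thus use $O((\sigma^2/\varepsilon^2+b/\varepsilon)\Lambda)$ runs in expectation. Each run ends almost surely because $\tau<\infty$. ∎

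### A.2 Theorem 4

**Upper bound.** Replace Step 1 of Tape-SMC as follows. In attempt $j\ge1$, run the strict test with $m_j=j+5$ and $t_j=\lceil\tau\ln(2em_jN)\rceil$. On every table, the soundness errors sum to at most $\sum_j2^{-m_j}<\delta/2$.

To evaluate a tape, repeatedly ask for a state, not yet listed, that survives its first $\min(w,t_j)$ letters. Each of these is a query of width at most $w$. Then simulate every listed state on the whole tape.

Let $\tau(S)\le\tau$. Since $\min(w,t_j)\ge\alpha\tau\ln N$, Lemma 1(2) bounds the expected number of listed states by $eN^{1-\alpha}$. Attempt $j$ therefore takes $O(m_jt_jN^{1-\alpha})$ queries in expectation. It fails with probability at most $\frac12$ by Theorem 1(2), so all attempts together take $N^{1-\alpha+o(1)}$ queries in expectation. Steps 2 and 3 take polynomially many runs in $t_j$, each of expected length at most $\tau$. This adds $N^{o(1)}$ queries.

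**Lower bound: the models.** Fix $\eta>0$ and put
$$\theta=\frac{1+\eta}{\tau},\qquad h=\lceil4\log_2\tau\rceil,\qquad L=\lceil\sqrt\tau\,\rceil,\qquad J=\lceil3\log_2N\rceil .$$
Let $K$ be the largest power of two with $2K2^hJ\le N$. Then $K=N^{1-o(1)}$.

Component $i\in\{1,\dots,K\}$ has the states $(i,z,\ell)$, where $z\in\{0,1\}^h$ holds the last $h$ letters and $0\le\ell<J$ counts trailing ones. It has one *flag* bit $x_i(u)$ for each word $u\in\{0,1\}^{h+1}$. On letter $a$, the state $(i,z,\ell)$ moves to the goal if $x_i(za)=1$, or if $a=1$ and $\ell=J-1$. Otherwise it updates $z$ and $\ell$.

A complete binary tree rooted at $s_I$ has the states $(i,0^h,0)$ as its leaves. Further states leading directly to the goal bring the total to $N$. Every choice of flags satisfies the promise, and each statement "$f(s,a)=s'$" reads at most one flag.

Let $x$ have independent flags, each set with probability $\theta$. Let $y$ be $x$ with all flags of a uniformly chosen component cleared. A run in $y$ enters that component with probability $1/K$ and then waits for $J$ consecutive ones. Hence $y$ always has $E_{\diamond G}\ge2^J/K\ge N^2$.

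**The model $x$ has $\tau(S)\le\tau$ with probability $1-o(1)$.** A uniform word of length $h+L$ has $L$ windows of length $h+1$. Given the flags, let $\phi_i$ be the probability that at least one window is flagged in component $i$. From any state of that component, the goal is reached within $h+L$ steps with probability at least $\phi_i$. So the expected time from there is at most $(h+L)/\phi_i$.

Two windows at different positions are equal with probability $2^{-h-1}\le\theta$, even if they overlap. Over both the word and the flags, they are therefore both flagged with probability at most $2\theta^2$. Bonferroni's inequality gives $\mathbb E(\phi_i)\ge L\theta-L^2\theta^2$.

Changing one of the $2^{h+1}$ flags changes $\phi_i$ by at most $L2^{-h-1}$. The bounded differences inequality [14], with $2^h\ge\tau^4$ and $L^2\le4\tau$, gives
$$\mathbb P\big(\phi_i\le\mathbb E(\phi_i)-\theta\big)\le\exp\big(-2\theta^22^{h+1}/L^2\big)\le e^{-\tau}.$$
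We have $Ke^{-\tau}\to0$, $L\theta\to0$ and $L\to\infty$. So with probability $1-o(1)$, all components have $\phi_i\ge(1-o(1))L\theta$. Since $h=o(L)$ and $\log K=o(\tau)$, it follows that
$$\tau(S)\le\log_2K+\frac{h+L}{(1-o(1))L\theta}=\frac{(1+o(1))\,\tau}{1+\eta}\le\tau$$
for large $N$.

**Distinguishing $x$ from $y$.** Take a sound procedure that uses at most $Q$ queries in expectation whenever $\tau(S)\le\tau$. Abort it if it needs more than $q=\lfloor10Q\rfloor$ queries. Say that it *accepts* if it returns an interval with upper end at most $\tau+3$.

When $\tau(S)\le\tau$, the true value is at most $\tau+1$. By soundness and Markov's inequality, the procedure accepts $x$ with probability at least $0.8-o(1)$. By soundness it accepts $y$ with probability at most $0.1$. So for large $N$, some fixed choice of its own random bits makes the transcripts on $x$ and $y$ differ with probability at least $\frac12$.

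We now apply Lemma 2, whose first step adapts the sensitivity argument for DNFs [5]. It gives
$$10Q\ \ge\ q\ \ge\ \frac{K(1-\theta)^w}{6w}\ =\ N^{1-\alpha(1+\eta)-o(1)},$$
because $\theta\to0$ and $w=N^{o(1)}$. As $\eta>0$ was arbitrary, $Q(N,\tau,w)\ge N^{1-\alpha-o(1)}$. ∎
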